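# Streaming under Adversarial Injections: A Tight Ratio for Submodular Maximization and New Bounds for Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-pass streaming in the adversarial injection model of Garg, Kale, Rohwedder and Svensson (2020). Good elements arrive in random order, an adversary inserts any number of other elements among them, and the algorithm cannot tell the two kinds apart. For maximizing a monotone submodular function over sets of size $k$, Garg et al. obtained ratio $0.55$ with memory exponential in $k$. They asked whether the random-order ratio $1-1/e$ is attainable with memory independent of the stream length, and whether $\mathrm{poly}(k)$ elements suffice.

We answer both questions affirmatively, up to a term that vanishes as $k$ grows. Our algorithm runs in polynomial time, stores $O(k/\varepsilon^2)$ elements, and has ratio $1-1/e-\varepsilon-O(k^{-1/3})$. The constant $1-1/e$ is optimal for polynomially many value queries. The method adapts the potential framework that Edelman and Goel (2026) developed for online classification with abstention. It also gives a $(2/3-\varepsilon)$-approximate semi-streaming algorithm for matching in general graphs, where the previous ratio under injections was slightly above $1/2$.

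## 1 Introduction

The order of a stream affects how well it can be summarized. Suppose we must choose $k$ elements to maximize a monotone submodular function, using one pass and little memory. In worst-case order the best ratio is $1/2$ [5, 15]. In uniformly random order it rises to $1-1/e$ [1, 20]. The better guarantee assumes that every element is randomly placed, and a single burst of correlated arrivals violates that assumption.

Garg, Kale, Rohwedder and Svensson [16] proposed the *adversarial injection* model to test whether the gain is robust. Only a set of good elements is randomly ordered. An adversary who does not see that order places all other elements wherever it likes. The algorithm competes with the best solution made of good elements, and is never told which those are.

Injections take away two tools of random-order analysis. First, position in the stream no longer measures progress, since all good elements might lie in one short stretch. Second, the injected elements fix the available positions, so an analysis cannot move one good element without moving another.

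Garg et al. nevertheless achieved ratio $0.55$ by storing a tree of partial solutions of size exponential in $k$. A sharper analysis reported in [23] gives $2-\sqrt2\approx0.586$, which is the best bound we know of. With $\mathrm{poly}(k)$ memory, Garg et al. observed that the algorithm of [22] exceeds $1/2$ by a small constant. They left the following problem open:

> *Can ratio $1-1/e$ be attained under adversarial injections with memory independent of the stream length? Can it be attained with $\mathrm{poly}(k)$ stored elements?*

### 1.1 Our contributions

**The random-order ratio with linear memory.** For large $k$, injections cost nothing in the ratio, and memory linear in $k$ suffices.

**Theorem 1.1 (Submodular maximization, informal).** *Under adversarial injections, a polynomial-time algorithm storing $O(k/\varepsilon^2)$ elements has expected ratio $1-1/e-\varepsilon-O(k^{-1/3})$.*

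Even offline, polynomially many value queries cannot beat $1-1/e$ by a constant as $k$ grows [21]. Our guarantee is asymptotic in $k$, and it does not improve the earlier bounds for small fixed $k$.

**A potential framework for streaming.** Edelman and Goel [12] study a different model that is also called adversarial injection. There, a classifier pays for every mistake but pays for abstentions only on random examples. Their learner sums scores of many small witnesses into a potential, and predicts only when an error would move the potential by at least a threshold. Mistakes are then bounded on every sequence, and exchangeability bounds the charged abstentions.

Streaming has the same asymmetry. Storing any element costs memory, while discarding an element matters only if it is good. We therefore accept an element only when it raises a potential by a threshold, and we bound the loss from discards by a leave-one-out exchange. To make the exchange valid, our algorithm prevents a random subset of the arrivals from affecting its state.

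**Matching.** Garg et al. also studied maximum matching and obtained ratio $1/2+\gamma$ for a small absolute constant $\gamma>0$. A second potential gives a larger ratio.

**Theorem 1.2 (Matching, informal).** *Under adversarial injections, an algorithm storing $O_\varepsilon(n)$ edges of an $n$-vertex graph in expectation has expected ratio $2/3-\varepsilon$.*

### 1.2 Related Work

**Injection models.** The classification model is due to Goel, Hanneke, Moran and Shetty [17], and is developed further in [10, 12, 24]. We borrow the design principle of [12] but use none of its theorems. In the Byzantine secretary model [2, 11], good elements have independent uniform arrival times that the algorithm observes. Conditioning on the set of these times and hiding them gives a stream of the kind studied here.

**Streaming submodular maximization.** Agrawal, Shadravan and Stein [1] first approached $1-1/e$ in random order. Liu, Rubinstein, Vondrák and Zhao [20] reduced the memory to $O(k/\varepsilon)$ and proved a matching barrier for streaming algorithms with unlimited computation. Their algorithm is the closest to ours. From these works we take the ideas of keeping one solution of each size, reconsidering stored elements, and comparing a discarded optimal element with a future one. Both algorithms divide the stream into windows by position, which our potential threshold makes unnecessary. We guess the optimum as in [5, 19].

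**Streaming matching.** Bernstein [8] obtained $2/3-\varepsilon$ in random order, and Assadi and Behnezhad [3] went slightly beyond $2/3$. Like them, we use the edge-degree constrained subgraphs of Bernstein and Stein [9]. The potential and degree-counting argument follow [4, 9]. Our rescaling of a fractional matching follows a technique used in [6, 7].

The streaming results above are quoted from memory, and no proof below depends on them.

## 2 Preliminaries

**Notation.** Write $S+e=S\cup\{e\}$ and $x^+=\max\{x,0\}$. The objective $f$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is accessed by value queries on stored elements and the current arrival. We use two standard facts. The truncation $\min\{f,v\}$ is monotone and submodular for every $v\ge0$, and for all sets $O,S$,

$$f(O)\le f(S)+\sum_{o\in O}\bigl(f(S+o)-f(S)\bigr).\tag{1}$$

Graphs are simple. A *fractional matching* assigns nonnegative weights to edges, with total weight at most $1$ at each vertex. We write $|x|$ for the total weight of $x$.

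### 2.1 Adversarial Injection model

> **Protocol 1: Streaming with injections [16]**
>
> 1. The adversary fixes the instance, a finite sequence of distinct elements, and a subset $G$ of good elements.
> 2. The elements of $G$ are permuted uniformly among the positions they occupy.
> 3. The algorithm reads the resulting sequence once and outputs a feasible set. It knows neither $G$ nor the length of the sequence.

**Objective.** Let $O$ be a best feasible subset of $G$, with value $\mathrm{OPT}$. We compare the expected output value with $\mathrm{OPT}$. When $G$ contains a global optimum, this is the usual approximation ratio. For submodular maximization we assume $|G|\ge k$, so we may take $|O|=k$.

Conditioning on the positions of $G\setminus O$ leaves $O$ uniformly permuted. We therefore assume $G=O$ throughout, and call its positions *slots*.

## 3 A Potential-Based Framework for Streaming

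Both algorithms decide what to keep by asking how much an arrival would improve the current state.

**Definition 3.1 (Potential system).** A potential system consists of a set of states, a potential $\rho$ with values in $[0,B]$, an initial state of potential $0$, a score $\Delta(\sigma,e)$, a threshold $\alpha>0$, and a deterministic update $\sigma\oplus e$. An element $e$ is *useful* in state $\sigma$ if $\Delta(\sigma,e)\ge\alpha$. We require that every useful element satisfy

$$\rho(\sigma\oplus e)\ge\rho(\sigma)+\alpha.$$

> **Algorithm 1: Potential Streamer**
>
> **Input:** a potential system and $p\in(0,1)$.
>
> Start in the initial state $\sigma$. For each arriving element $e$:
>
> 1. Independently declare $e$ *passive* with probability $p$, and *active* otherwise.
> 2. If $e$ is active and useful, *accept* it and set $\sigma\gets\sigma\oplus e$.

Suppose there are $k$ slots. Let $o_t$ be the element in slot $t$, let $c_t$ indicate that it is passive, and let $\sigma_t$ be the state just before it arrives. Let $\sigma_{k+1}$ be the final state, and define

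$$D_t=\sum_{j<t}\left(\frac{c_j}{p}-1\right).$$

**Theorem 3.2.** *Algorithm 1 has the following properties.*

1. *(Memory.) At every moment, the number of accepted elements is at most the current potential divided by $\alpha$. The expected number of useful arrivals is at most $B/(\alpha(1-p))$.*

2. *(Exchange.) Let $\psi(\sigma,e)\ge0$ vanish whenever $\sigma$ is reached by a run that accepted $e$. For every slot $t$,*
$$\mathbb E\sum_{o\in O}\psi(\sigma_t,o)\le\mathbb E\bigl[(k+D_t)\,\psi(\sigma_t,o_t)\bigr].$$

3. *(Passive elements.) Condition on which elements are passive and on the slots of the active good elements. Then the sequence of states is fixed, and the passive good elements are uniformly permuted among the remaining slots.*

Since $D_t$ is typically much smaller than $k$, part 2 says that the next good arrival scores about as well as a uniform sample from all of $O$. This includes the elements that were already discarded.

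### 3.1 Proof Sketch for Theorem 3.2

**Bounding memory.** Each acceptance uses up $\alpha$ of the potential's range, whether the element is good or injected.

**Bounding the loss from discards.** If $o_j$ was not accepted, leaving out slot $j$ does not change the run. In the run without slot $j$, the elements $o_j$ and $o_t$ are exchangeable. The algorithm follows exactly that run whenever slot $j$ is passive, so we can return to the actual run by inserting the weight $c_j/p$. Summing these weights produces $k+D_t$. Appendix A gives the full proof.

## 4 New Upper Bounds: Submodular Maximization and Matching

### 4.1 Submodular maximization

We keep a witness $L_\ell$ for the value attainable with $\ell$ elements, for every $\ell\le k$. Injections can replace a witness but cannot lower its value.

**Definition 4.1 (Ladder system).** Fix $\varepsilon\in(0,1]$ and a guess $v>0$, and put $g=\min\{f,v\}$. A state consists of a pool $P$ and sets $L_0,\dots,L_k\subseteq P$ with $|L_\ell|\le\ell$. All are initially empty. Define

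$$\rho=\sum_{\ell=1}^k g(L_\ell),\qquad Y_\ell(\sigma,e)=\bigl(g(L_{\ell-1}+e)-g(L_\ell)\bigr)^+,$$

$$\Delta(\sigma,e)=\sum_{\ell=1}^kY_\ell(\sigma,e),\qquad \alpha=\frac{\varepsilon^2v}{8}.$$

To form $\sigma\oplus e$, add $e$ to $P$. Then, while $P$ contains a useful element, take the earliest stored such element $x$ and *promote* it:

1. Simultaneously replace $L_\ell$ by $L_{\ell-1}+x$ at every level where the current $Y_\ell$-score of $x$ is positive.
2. For $\ell=1,\dots,k$ in order, replace $L_\ell$ by $L_{\ell-1}$ if the latter has larger $g$-value.

**Theorem 4.2.** *For every $k$ and $\varepsilon\in(0,1]$, there is a single-pass algorithm that stores at most $18k/\varepsilon^2$ elements and outputs a set $S$ with $|S|\le k$ and*

$$\mathbb E f(S)\ge\left(1-\frac1e-\varepsilon-5k^{-1/3}\right)\mathrm{OPT}.$$

*It uses $\mathrm{poly}(k,1/\varepsilon)$ operations and value queries per arrival, and $\mathrm{poly}(k,1/\varepsilon)$ additional words of bookkeeping.*

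**Proof sketch.** Follow a diagonal through the witnesses, moving up one level at each slot. By (1) and the exchange inequality, each step closes about a $1/k$ fraction of the remaining gap to $\mathrm{OPT}$.

The threshold can reject an element that would have helped this diagonal. Such an element has total score below $\alpha$ across all levels, so averaging over about $\varepsilon k$ neighboring diagonals makes the loss small. This use of the summed score is what keeps the memory linear in $k$.

Passive elements cost $O(p)$ in the ratio, and the fluctuations of $D_t$ cost $O(1/\sqrt{pk})$. We take $p=k^{-1/3}$. See Appendix B.

### 4.2 Matching

**Definition 4.3 (Degree system).** Fix an integer $\beta\ge2$. A state is a graph $H$ on the $n$ vertices, initially empty, with degrees $d(\cdot)$. Put

$$\rho(H)=(2\beta-1)|H|-\sum_u d(u)^2,\qquad \Delta(H,uv)=2\beta-3-2d(u)-2d(v),$$

and $\alpha=1$. Thus $uv$ is useful exactly when $d(u)+d(v)\le\beta-2$. The update inserts $uv$. It then repeatedly deletes an edge whose endpoint degrees sum to more than $\beta$, breaking ties by a fixed rule, until none remains.

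Here almost every edge is passive, and we separately archive every useful arrival.

**Theorem 4.4.** *For every $\varepsilon\in(0,1/20]$, there is a polynomial-time single-pass algorithm that stores $O(n/\varepsilon^{15})$ edges in expectation and outputs a matching of expected size at least $(2/3-10\varepsilon)\mathrm{OPT}$.*

**Proof sketch.** At each slot, $H$ and the currently useful good edges support a fractional matching of weight nearly $\frac23\mathrm{OPT}$, with tiny weights on $H$. Average these matchings over the slots. By part 3 of Theorem 3.2, each passive good edge is archived with probability at least its average weight. We select good edges with nearly these probabilities and rescale the remaining weights around them. Since those weights are tiny, few vertex constraints are violated. See Appendix C.

## 5 Discussion

A potential threshold can replace the position-based windows of random-order algorithms. This recovers $1-1/e$ for submodular maximization and $2/3$ for matching, however many elements are injected. Three questions remain.

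**Small cardinalities.** We have not proved ratio $1-1/e-\varepsilon$ for every fixed $k$. Our exchange needs many passive slots, so removing the $k^{-1/3}$ term seems to require another argument.

**Adaptive injections.** As in [16], the adversary does not see the permutation. Edelman and Goel handle adversaries that react to the past. Such an adversary would learn which good elements have gone by, and our exchange would fail. We do not know the optimal streaming ratio in that case.

**Matching beyond two-thirds.** We do not claim that Theorem 4.4 is tight. Does the improvement of [3] survive injections?

## A Proof of Theorem 3.2

The passivity coins are i.i.d. and independent of the permutation. Attaching them to positions or to elements therefore gives the same joint distribution.

**Part 1.** The potential starts at zero and changes only at acceptances, each of which adds at least $\alpha$. Whether an arrival is useful is determined before its coin is drawn. Hence

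$$(1-p)\,\mathbb E[\#\text{useful arrivals}]=\mathbb E[\#\text{acceptances}]\le B/\alpha.$$

**Part 2.** Attach the coins to positions, and fix those of the injected elements. The state $\sigma_t$ is a function of $(o_i,c_i)_{i<t}$. For $j\ge t$, swapping the elements in slots $j$ and $t$ gives

$$\mathbb E\,\psi(\sigma_t,o_j)=\mathbb E\,\psi(\sigma_t,o_t).\tag{2}$$

For $j<t$, let $\sigma_t^{-j}$ be the state before slot $t$ when $c_j$ is forced to be $1$. If the actual run accepted $o_j$, then $\psi(\sigma_t,o_j)=0$. Otherwise $\sigma_t=\sigma_t^{-j}$. In both cases,

$$\psi(\sigma_t,o_j)\le\psi(\sigma_t^{-j},o_j).$$

The state $\sigma_t^{-j}$ depends only on $(o_i,c_i)$ for $i<t$ with $i\ne j$. Swapping the elements in slots $j$ and $t$ preserves both this state and the distribution of the permutation. Therefore

$$
\begin{aligned}
\mathbb E\,\psi(\sigma_t,o_j)
&\le\mathbb E\,\psi(\sigma_t^{-j},o_t)\\
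&=\mathbb E\left[\frac{c_j}{p}\,\psi(\sigma_t^{-j},o_t)\right]
=\mathbb E\left[\frac{c_j}{p}\,\psi(\sigma_t,o_t)\right].
\end{aligned}\tag{3}
$$

The first equality holds because $c_j$ is independent of $(\sigma_t^{-j},o_t)$. The second holds because the two states coincide when $c_j=1$.

Sum (2) over $j\ge t$ and (3) over $j<t$. The total weight is $k-t+1+\sum_{j<t}c_j/p=k+D_t$.

**Part 3.** Attach the coins to elements. The conditioning fixes every active element and its position, and passive elements never change the state. A uniform permutation remains uniform on the other elements after some positions are specified. ∎

## B Proof of Theorem 4.2

The guarantee is trivial if $k=1$ or $\mathrm{OPT}=0$. Assume otherwise, and write $w=\mathrm{OPT}$ and $p=k^{-1/3}$. We first analyze a single guess $v$, then remove the need to know it.

### B.1 A correct guess

**Lemma B.1.** *The reachable states of the ladder system form a potential system with $B=kv$. Moreover:*

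1. *Between arrivals, $g(L_\ell)$ is nondecreasing in $\ell$, and no previously accepted element is useful.*
2. *Each $g(L_\ell)$ is nondecreasing in time.*
3. *Accepting $e$ in state $\sigma$ raises each $g(L_\ell)$ by at least $Y_\ell(\sigma,e)$.*

*Proof.* The first step of promoting $x$ raises $g(L_\ell)$ by exactly its $Y_\ell$-score. The second step lowers no value and restores monotonicity in $\ell$. Both steps preserve $|L_\ell|\le\ell$.

Each promotion thus raises $\rho$ by at least $\alpha$. Since $\rho\le kv$, the update terminates, and at termination no pool element is useful. The pool contains every accepted element. When a new element is accepted, it is the only useful pool element and is promoted first. ∎

**Lemma B.2.** *If $w\le v<2w$, the final state satisfies*

$$\mathbb E\,g(L_k)\ge\left(1-\frac1e-\varepsilon-5k^{-1/3}\right)w.$$

*Proof.* Define

$$\psi_\ell(\sigma,e)=Y_\ell(\sigma,e)\,\mathbf 1[\Delta(\sigma,e)\ge\alpha].$$

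By Lemma B.1, this vanishes on previously accepted elements, so the exchange inequality applies to it. The part of the score removed by the threshold is

$$R_{t,\ell}=\sum_{o\in O}\bigl(Y_\ell(\sigma_t,o)-\psi_\ell(\sigma_t,o)\bigr)\ge0.$$

Only elements of total score below $\alpha$ contribute. Hence, for each $t$,

$$\sum_{\ell=1}^kR_{t,\ell}\le k\alpha.\tag{4}$$

**Choosing a diagonal.** Let $h=\lceil\varepsilon k/2\rceil$. Each pair $(t,\ell)$ lies on at most one diagonal $\ell=t-s$. Summing (4) over $t$ and averaging over $s\in\{0,\dots,h-1\}$ gives a fixed $s<\varepsilon k/2$ with

$$\frac1k\sum_{t=s+1}^k\mathbb E R_{t,t-s}\le\frac{k\alpha}{h}\le\frac{\varepsilon v}{4}\le\frac{\varepsilon w}{2}.\tag{5}$$

Let $A_{t,\ell}$ be the value of $g(L_\ell)$ in state $\sigma_t$. For $s+1\le t\le k+1$, put $a_t=A_{t,t-s-1}$. Then $a_{s+1}=0$, and $a_{k+1}$ is at most the final value of $g(L_k)$. For $s+1\le t\le k$, put

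$$\gamma_t=A_{t,t-s}-a_t\ge0,\qquad X_t=\psi_{t-s}(\sigma_t,o_t)\ge0.$$

**One step.** If $o_t$ is active and $X_t>0$, then $o_t$ is accepted. Parts 2 and 3 of Lemma B.1 therefore give

$$a_{t+1}-a_t\ge\gamma_t+(1-c_t)X_t.\tag{6}$$

In state $\sigma_t$, the marginal $g$-value of any $o$ on $L_{t-s-1}$ is at most $\gamma_t+Y_{t-s}(\sigma_t,o)$. Since $g(O)=w$, inequality (1) for $g$ yields

$$w-a_t\le k\gamma_t+\sum_{o\in O}\psi_{t-s}(\sigma_t,o)+R_{t,t-s}.$$

Taking expectations and applying the exchange inequality,

$$\mathbb E[w-a_t]\le k\,\mathbb E[\gamma_t+X_t]+\mathbb E[D_tX_t]+\mathbb E R_{t,t-s}.\tag{7}$$

Let $D^*=\max_{1\le t\le k}D_t$, which is nonnegative because $D_1=0$. The coin $c_t$ is independent of $(X_t,D_t)$. Multiplying (7) by $1-p$ and then using (6),

$$
\begin{aligned}
(1-p)\,\mathbb E[w-a_t]
&\le k\,\mathbb E[\gamma_t+(1-c_t)X_t]+\mathbb E[D_t(1-c_t)X_t]+\mathbb E R_{t,t-s}\\
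&\le k\,\mathbb E[a_{t+1}-a_t]+\mathbb E[D^*(a_{t+1}-a_t)]+\mathbb E R_{t,t-s}.
\end{aligned}
$$

With $r_t=w-\mathbb E a_t$, this reads

$$r_{t+1}\le\left(1-\frac{1-p}{k}\right)r_t+\frac{\mathbb E[D^*(a_{t+1}-a_t)]+\mathbb E R_{t,t-s}}{k}.$$

**Summing the steps.** The multiplier lies in $[0,1]$, and the additive terms are nonnegative. The increments of $a_t$ sum to at most $v$. Iterating and using (5),

$$r_{k+1}\le e^{-(1-p)(1-\varepsilon/2)}\,w+\frac vk\,\mathbb E D^*+\frac{\varepsilon w}{2}.\tag{8}$$

For $x\in[0,1]$ we have $e^{-x}\le e^{-1}+1-x$. The first term of (8) is therefore at most $(1/e+p+\varepsilon/2)w$.

The sequence $D_t$ has independent centered increments of variance at most $1/p$. Doob's $L^2$ inequality [14] states that $\mathbb E\max_{t\le k}D_t^2\le4\,\mathbb E D_k^2$. Hence $\mathbb E D^*\le2\sqrt{k/p}$, and

$$r_{k+1}\le\left(\frac1e+\varepsilon+p+\frac4{\sqrt{pk}}\right)w=\left(\frac1e+\varepsilon+5k^{-1/3}\right)w.\qquad∎$$

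### B.2 Removing the guess

Conceptually, run a copy of the ladder system for every $v\in\{2^i:i\in\mathbb Z\}$, with shared coins. Keep the set of largest $f$-value among all singletons and witnesses seen so far, and call its value $b$. Update this set before and after passing an arrival to the copies. Permanently discard every copy with $v\le b$. At the end, output the best set.

**Running time.** In an empty copy, $\Delta(\sigma,e)\le kf(\{e\})\le kb$. All copies with $v>8kb/\varepsilon^2$ are thus still empty and need not be simulated. This leaves $O(\log(2k/\varepsilon))$ copies at any time. Each performs at most $kv/\alpha=8k/\varepsilon^2$ promotions, which gives the stated time and bookkeeping bounds.

**Memory.** Between arrivals, each surviving copy has potential at most $kb$. By Theorem 3.2, its pool has size at most $8kb/(\varepsilon^2v)$. Summing over powers of two $v>b$ gives at most $16k/\varepsilon^2$. The best set and the current arrival add at most $k+1$ elements.

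**Value.** Consider the guess with $w\le v<2w$, and imagine running it to the end. If it is never discarded, the output has value at least its final $g(L_k)$. If it is discarded, the output has value at least $v$, which is again at least that quantity. Lemma B.2 completes the proof. ∎

## C Proof of Theorem 4.4

Set

$$\eta=\varepsilon^6,\qquad \beta=\lceil\varepsilon^{-7}\rceil,\qquad K=\lceil\varepsilon^{-6}\rceil,\qquad p=1-\varepsilon.$$

Run Algorithm 1 with the degree system and archive every useful arrival. Also store the first $2K$ edges at each vertex. Output a maximum matching among all stored edges.

### C.1 Memory

Inserting a useful edge raises $\rho$ by its score, which is at least $1$. Deleting an edge with degree sum $q\ge\beta+1$ raises $\rho$ by $2q-2\beta-1\ge1$. Also,

$$\rho(H)=\sum_u\left((\beta-\tfrac12)d(u)-d(u)^2\right)\le\frac{n\beta^2}{4}.$$

So updates terminate, and the reachable states form a potential system. By Theorem 3.2, the expected number of stored edges is at most $n\beta^2/(4\varepsilon)+2Kn=O(n/\varepsilon^{15})$.

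### C.2 A fractional matching at each slot

**Lemma C.1.** *Let every edge of $H$ have degree sum at most $\beta$. Let $M$ be a matching of size $m$ that shares no edge with $H$, and let $U\subseteq M$ consist of the edges with $H$-degree sum at most $\beta-2$. Then $H\cup U$ has a fractional matching of weight $(2/3-4\varepsilon)m$ in which every edge of $H$ has weight at most $\eta$.*

*Proof.* Pass to the bipartite double cover, in which $uv$ lifts to $(u,0)(v,1)$ and $(v,0)(u,1)$. Degrees are preserved, and $M$ lifts to a matching of size $2m$. Give the lifts of $H$ capacity $\eta$ and the lifts of $U$ capacity $1$.

Let $Q$ be the maximum weight of a fractional matching within these capacities. By the max-flow min-cut theorem [18], there is a vertex set $Z$ with

$$Q=|Z|+\text{the total capacity of edges with no endpoint in }Z.$$

Averaging the two lifts of each edge gives a feasible solution of weight $Q/2$ in the original graph. We can scale it down, so it suffices to show $Q/2\ge(2/3-4\varepsilon)m$. We may assume $Q\le2m$.

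Let $S$ be the set of lifts of $M\setminus U$ that avoid $Z$. Counting the lifts of $M$ gives

$$Q\ge2m-|S|.\tag{9}$$

The $H$-degrees of the $2|S|$ endpoints of $S$ sum to at least $(\beta-1)|S|$. At most $2m/\eta$ lifts of $H$ avoid $Z$. So the number $F$ of lifts of $H$ joining these endpoints to $Z$ satisfies

$$F\ge(\beta-1)|S|-4m/\eta.$$

Consider the graph formed by these $F$ edges. Its sum of squared degrees equals the sum of the degree sums of its edges, so it is at most $\beta F$. By Cauchy–Schwarz, $(2F)^2\le(2|S|+|Z|)\,\beta F$. Hence $F\le\beta(2|S|+|Z|)/4$.

Combining the two bounds on $F$, and using $|S|\le2m$ and $\eta\beta\ge1/\varepsilon$,

$$Q\ge|Z|\ge2|S|-\frac{4|S|}{\beta}-\frac{16m}{\eta\beta}\ge2|S|-24\varepsilon m.$$

Adding twice (9) gives $3Q\ge4m-24\varepsilon m$, as required. ∎

### C.3 Combining the slots

Condition as in part 3 of Theorem 3.2. Let $M$ be the set of passive good edges, and put $m=|M|$. We show that the conditional expected output size is at least $(2/3-9\varepsilon)m$. Since $\mathbb E m=(1-\varepsilon)\mathrm{OPT}$, the theorem follows.

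**Small matchings.** Suppose $m\le K$. Among matchings of size $m$ in the input, take one with the most stored edges. If it contains an unstored edge $uv$, then $u$ has $2K$ stored edges. One of these avoids the $2m-2$ vertices of the other matching edges and can replace $uv$, a contradiction. So the stored edges contain a matching of size $m$.

From now on, assume $m>K$.

**Averaging.** Let $H_1,\dots,H_m$ be the fixed states at the slots of $M$. Their edges are all archived, and none belongs to $M$. Apply Lemma C.1 to each $H_t$ to obtain a fractional matching $x^t$.

Split the average $\frac1m\sum_tx^t$ into its part $x$ on $M$ and its remaining part $y$. Let $x(v)$ and $y(v)$ denote their total weights at $v$. Then

$$|x|+|y|=(2/3-4\varepsilon)m,\qquad y_{uv}\le\eta,\qquad x(v)+y(v)\le1.$$

For the analysis only, *mark* the edge $e\in M$ arriving in slot $t$ with probability $(1-\varepsilon)x^t_e$, using independent coins. A marked edge was useful on arrival, so it is archived. The marked edges form a matching of expected size $(1-\varepsilon)|x|$.

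Let $\phi_v$ indicate that $v$ lies on no marked edge, and put

$$q_v=\mathbb E\phi_v=1-(1-\varepsilon)x(v)\ge\max\{\varepsilon,y(v)\}.$$

Two distinct edges of $M$ occupy a uniform pair of distinct slots. If two $[0,1]$-valued functions are evaluated at such a pair, their covariance is $-1/(m-1)$ times their covariance at a common uniform slot. The latter has absolute value at most $1/4$. Thus, for distinct $u,v$ with $uv\notin M$,

$$|\operatorname{Cov}(\phi_u,\phi_v)|\le1/m\le\varepsilon^6.\tag{10}$$

**Rescaling.** Define

$$z_{uv}=(1-\varepsilon)\,y_{uv}\,\frac{\phi_u\phi_v}{q_uq_v}.$$

These weights are supported on archived edges that touch no marked edge. Each is at most $\eta/\varepsilon^2\le\varepsilon$. By (10),

$$\mathbb E|z|\ge(1-\varepsilon)(1-\varepsilon^4)|y|\ge(1-\varepsilon)^2|y|.$$

The total $z$-weight at $v$ is at most

$$W_v=\frac{1-\varepsilon}{q_v}\sum_u y_{uv}\frac{\phi_u}{q_u},$$

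and $\mathbb EW_v=(1-\varepsilon)y(v)/q_v\le1-\varepsilon$. For each $u$, bound (10) applies to every second vertex except $u$ itself and its partner in $M$. Therefore

$$\operatorname{Var}W_v\le\varepsilon^{-4}\bigl(2\eta\,y(v)+\varepsilon^6y(v)^2\bigr)\le3\varepsilon^2y(v).$$

Using $(a-\varepsilon)^+\le a^2/(4\varepsilon)$ with $a=W_v-\mathbb EW_v$, and $\sum_vy(v)\le2m$, we get

$$\sum_v\mathbb E(W_v-1)^+\le\sum_v\frac{\operatorname{Var}W_v}{4\varepsilon}\le\frac32\,\varepsilon m.$$

Reduce the weights at each overloaded vertex until its load is $1$. This gives a fractional matching $z'\le z$ with

$$\mathbb E|z'|\ge(1-\varepsilon)^2|y|-\tfrac32\varepsilon m.$$

**Rounding.** Edmonds' theorem [13] states that a fractional matching is a convex combination of matchings if every vertex set of odd size $r$ spans weight at most $(r-1)/2$.

The vector $(1-\varepsilon)z'$ satisfies this condition. If $r\le1/\varepsilon$, the weight spanned is at most $\varepsilon r(r-1)/2\le(r-1)/2$. If $r>1/\varepsilon$, it is at most $(1-\varepsilon)r/2\le(r-1)/2$.

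The support of $z'$ therefore contains a matching of size at least $(1-\varepsilon)|z'|$. Together with the marked edges, this gives a stored matching of expected size at least

$$(1-\varepsilon)^3\bigl(|x|+|y|\bigr)-\tfrac32\varepsilon m\ge\left(\frac23-9\varepsilon\right)m.\qquad∎$$
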